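# Oblivious Routing via Uniformly Random Intermediate Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant's trick balances load by sending every request through a uniformly random node. Oblivious routing schemes based on a hierarchical decomposition of a general network also use random intermediate nodes, one per cluster. However, they draw these nodes from distributions that are fitted to the cuts of the decomposition. We ask whether this is necessary.

We show that it is not. For every connected undirected network with $n$ nodes and arbitrary capacities we construct a hierarchy in deterministic polynomial time. Fractional routing through a uniformly random node of each cluster, along flows that stay inside the clusters, is then $\mathcal O(\log n\,(\log\log n)^2)$-competitive with respect to congestion. The uniform distribution may be replaced by any positive integer node weights. Their sum then takes the place of $n$ in the ratio and in the running time.

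Every scheme of this form has ratio $\Omega(\log n)$ on a path, so the bound is optimal up to the factor $(\log\log n)^2$.

## 1 Introduction

An oblivious routing scheme has to choose the route of a request without knowing the other requests. The classical way to avoid hot spots is to make a random detour. On the hypercube, Valiant and Brebner [17] send each packet to a uniformly random node first. On meshes, Maggs et al. [10] use one uniformly random node from each submesh in a sequence of nested submeshes.

Räcke [12] and Bienkowski, Korzeniowski and Räcke [3] extended the second approach to all undirected networks. The network is partitioned recursively into clusters, and a request visits a random node in each cluster on its way through the decomposition tree. Uniformity is lost in this extension. In [3] a node is chosen in proportion to the capacity of its edges that leave the cluster, or that leave its subcluster. Most nodes of a cluster may never be chosen.

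In this paper we reverse the order of the two choices. The distribution is prescribed, and the hierarchy has to be fitted to it. *Does every network have a hierarchy for which uniformly random intermediate nodes are good?* With such a hierarchy, the membership list of a cluster is all that is needed to pick an intermediate node, for example by hashing.

The question is suggested by a subroutine of [3] that tests whether the boundary of a cluster can be spread evenly over its nodes. That test covers the traffic that enters or leaves the cluster. It does not cover the traffic between the subclusters, which can be far larger. Indeed, we show that on some capacitated stars every hierarchy of logarithmic height, including the one from [3], gives an arbitrarily bad ratio with uniform intermediate nodes.

Nevertheless the answer is yes. Let $\mu$ be any positive integer node weights, with sum $N$. We construct a hierarchy and a scheme that draws all intermediate nodes in proportion to $\mu$ and has competitive ratio $\mathcal O(\log N(\log\log N)^2)$ (Theorem 10). The ratio does not depend on the capacities. As in [3], all flows stay inside their clusters, so a request never leaves the smallest cluster that contains both of its endpoints. In the worst case, schemes of this form need ratio $\Omega(\log N)$, even on trees (Theorem 12). We leave the remaining factor $(\log\log N)^2$ open.

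The construction also determines, up to the same factor, the best throughput fraction that can be guaranteed for the flow problems defined in [3] (Remark 11).

### 1.1 Related work

The scheme of [12] has ratio $\mathcal O(\log^3 n)$, and [3] obtains $\mathcal O(\log^4 n)$ constructively. Harrelson, Hildrum and Rao [8] achieve $\mathcal O(\log^2 n\log\log n)$. This is the best bound for a single hierarchy in the literature, whatever distributions are used (see [7, Table 2]). Bansal, Jambulapati and Saranurak [2] ask for $\log^{1+o(1)}n$. Our bound is of that form, although we prescribe the distributions and confine the flows.

Räcke [13] reaches the optimal ratio $\mathcal O(\log n)$ with a convex combination of many trees, whose intermediate nodes are selected by the algorithm. Schapira and Shahaf [15] generalize Valiant's scheme by random walks, with guarantees that depend on the expansion of the network.

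For the weaker task of approximating cuts by one tree, Räcke and Shah [14] prove a bound of $\mathcal O(\log n\log\log n)$ and Hajiaghayi [7] proves the tight bound $\Theta(\log n)$. These bounds do not apply to simultaneous commodities. For a single partition into flow expanders, [2] and Anand [1] obtain nearly logarithmic overhead.

We use several ideas from earlier work:

- Local improvement by merging comes from [3].
- Demanding less of a cluster that is much smaller than its parent comes from [8].
- Node weights that combine volume and boundary are used by Goranci et al. [6].
- Charging only a $1/h$ fraction for edges between parts that are smaller by a factor $2^h$ is taken from [7], as is rounding over dyadic ranges of $h$. Related roundings appear in [1, 2] and go back to Seymour [16].

Our construction differs in two main respects. It imposes no balance condition on a partition, and is driven instead by a multiple of $\mu$ that grows from round to round. It also attaches to each cluster a label that ties the discount on its edges to its own multicommodity congestion. This is what keeps the flows inside the cluster.

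## 2 Preliminaries

The network is a connected undirected graph $G$ on a set $V$ of $n\ge2$ nodes, without parallel edges. Its capacities $c(e)$ are rational and lie between $1$ and $c_{\max}$. For disjoint sets $X,Y$ let $\operatorname{cap}(X,Y)$ be the total capacity of the edges between them, and let $\operatorname{out}(X)=\operatorname{cap}(X,V\setminus X)$. Functions on nodes are extended to sets by summation, and $\log$ has base 2.

Routing is fractional, so the load caused by a random route is its expected load. The *relative load* of an edge is its load divided by its capacity, and the *congestion* is the largest relative load. A scheme has *competitive ratio* at most $\rho$ if it has congestion at most $\rho$ on all demands that can be routed with congestion 1.

We fix positive integer node weights $\mu$ and put $N=\mu(V)$. The uniform case is $\mu\equiv1$. A *$\mu$-random node* of $Y$ equals $v\in Y$ with probability $\mu_Y(v):=\mu(v)/\mu(Y)$. Let $K$ be the least integer with
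$$2^K\ge 1+\log N .$$
Thus $K\geq 1$ and $K=\mathcal O(\log\log N)$.

For a semimetric $d$ on the nodes of a graph, let $\operatorname{vol}(d)=\sum_{e=\{u,v\}}c(e)d(u,v)$. We use the following form of linear programming duality [11]. Demands $\operatorname{dem}(u,v)$ can be routed with congestion $\kappa$ if and only if
$$\sum_{u,v}\operatorname{dem}(u,v)\,d(u,v)\le\kappa\operatorname{vol}(d)\tag{1}$$
for every semimetric $d$. A routing or a violating semimetric can be found in polynomial time.

### 2.1 The hierarchical decomposition

A *hierarchical decomposition* $\mathcal H$ is a laminar family of nonempty sets, called *clusters*, that contains $V$ and all singletons. Inclusion arranges the clusters in a tree $T_{\mathcal H}$ with root $V$. For a non-singleton cluster $H$ and a node $v\in H$ define
$$w_H(v):=\operatorname{cap}(v,V\setminus C),\qquad\text{where $C$ is the child of $H$ that contains $v$.}$$
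For a cluster on level $\ell$, this is the weight $w_{\ell+1}$ of [3].

## 3 The routing scheme

Consider a request from $s$ to $t$, and let $\{s\}=H_0,H_1,\dots,H_r=\{t\}$ be its path in $T_{\mathcal H}$. A *$\mu$-scheme* on $\mathcal H$ independently draws a $\mu$-random node $x_i$ from each $H_i$. It sends the request from $x_{i-1}$ to $x_i$ along a unit flow that depends only on these two nodes and their two clusters. The loads of the $r$ segments are added, so the intermediate nodes are really visited. The scheme is *confined* if every segment stays inside the larger of its two clusters.

Let $a$ be a nonnegative weight on a set $Y$. The *spreading problem* of $a$ has demand $a(u)\mu_Y(v)$ from $u$ to $v$, for all $u,v\in Y$. We write $\operatorname{spr}_Y(a)$ for the least congestion with which it can be routed in the subgraph induced by $Y$.

**Theorem 1** *Suppose that for every non-singleton cluster $H$ we are given a routing of the spreading problem of $w_H$ inside $H$, with relative loads $L_H(e)$. Then there is a confined $\mu$-scheme on $\mathcal H$ with competitive ratio at most $2\max_e\sum_H L_H(e)$.*

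**Proof.** Let $f^H_{u,v}$ be the flow from $u$ to $v$ in the routing for $H$, scaled to value 1. Let $C$ be a child of $H$. To connect $x\in C$ with $y\in H$, choose $u\in C$ with probability $\operatorname{cap}(u,V\setminus C)/\operatorname{out}(C)$. Follow $f^C_{u,x}$ backwards and then follow $f^H_{u,y}$. The first part is empty if $C$ is a singleton. The opposite direction uses the reverse flow.

Take demands that can be routed with congestion 1. The requests that use the tree edge between $C$ and $H$ have exactly one endpoint in $C$, so their total demand is at most $\operatorname{out}(C)$. They send at most
$$\operatorname{cap}(u,V\setminus C)\,\mu_C(x)\le w_C(u)\mu_C(x)$$
along $f^C_{u,x}$, and at most $w_H(u)\mu_H(y)$ along $f^H_{u,y}$.

A flow $f^H_{u,y}$ serves at most two tree edges: the one above $H$, and the one to the child that contains $u$. Hence it carries at most twice its demand in the spreading problem. ■

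The function $\operatorname{spr}_Y$ is monotone, subadditive and positively homogeneous. We need one further property.

**Lemma 2** *If $a(S)\le a'(S)+\kappa\operatorname{cap}(S,Y\setminus S)$ for all $S\subseteq Y$, then $\operatorname{spr}_Y(a)\le\kappa+\operatorname{spr}_Y(a')$.*

**Proof.** By the max-flow min-cut theorem, there is a flow inside $Y$ with congestion at most $\kappa$ in which each $u$ sends $a(u)$ and each $u'$ receives at most $a'(u')$. Decompose it into paths. Spread whatever arrives at $u'$ with the routing for $a'$. ■

## 4 Construction of the decomposition

The construction proceeds in rounds. A round has a *rate* $\varphi>0$ and works in a spanning subgraph of $G$, to which $\operatorname{cap}$ and $\operatorname{spr}$ then refer. For $v\in Y$ define
$$m_Y(v):=\varphi\mu(v)+\operatorname{cap}(v,V\setminus Y).$$
For a family $\mathcal P$ of disjoint sets put $m_{\mathcal P}(v):=m_P(v)$, where $v\in P\in\mathcal P$.

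The basic step receives a set $X$, called a *piece*. It divides $X$ into clusters and divides each cluster into pieces for the next round. We measure how small a nonempty set $Y\subseteq X$ is by
$$\lambda(Y):=1+\log\frac{\mu(X)}{\mu(Y)}\ \in[1,2^K].$$

**Lemma 3** *Given any spanning subgraph of $G$, a rate $\varphi$ and a nonempty set $X$, we can compute a partition $\mathcal A$ of $X$ and a partition $\mathcal P_A$ of every $A\in\mathcal A$ with the following properties, where $h_A:=\min_{P\in\mathcal P_A}\lfloor\lambda(P)\rfloor$.*

1. *$m_{\mathcal A}(S)\le4m_X(S)+6\operatorname{cap}(S,X\setminus S)$ for all $S\subseteq X$.*
2. *$\operatorname{spr}_A(m_{\mathcal P_A})=\mathcal O(K^2h_A)$ for all $A\in\mathcal A$.*
3. *$m_{\mathcal P_A}(A)\le3h_A\,m_X(X)$ for all $A\in\mathcal A$.*

*The algorithm is deterministic. Its running time is polynomial in the input length, $N$ and $m_X(X)/\varphi$.*

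Property 2 allows a cluster to have large congestion only if all of its pieces are small. We call the algorithm of the lemma REFINE, and first show how it yields the hierarchy (Figure 1).

```
DECOMPOSE(G, μ)
    pieces := {V}
    for j = 0, 1, 2, ... do
        φ_j := 12^j / (3N)
        G_j := the spanning subgraph of edges e with c(e) > φ_j / n
        call REFINE(G_j, φ_j, X) for every piece X
        the returned sets A are the clusters of round j
        if all of them are singletons then stop
        pieces := all members of the returned partitions P_A
```
*Figure 1: The algorithm DECOMPOSE*

**Lemma 4** *The distinct clusters produced by DECOMPOSE form a hierarchical decomposition of height $\mathcal O(\log(Nc_{\max}))$. Its spreading problems have routings with $\sum_HL_H(e)=\mathcal O(K^2\log N)$ for every edge $e$. The decomposition and the routings can be computed in time polynomial in the input length and $N$.*

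**Proof.** A superscript $j$ indicates that a quantity is taken with respect to $G_j$ and $\varphi_j$.

*The hierarchy.* The clusters of each round partition $V$ and refine those of the previous round. We have $G_0=G$, and Property 1 gives $m^0_{\mathcal A}(V)\le4/3$. Two or more clusters would give $m^0_{\mathcal A}(V)\ge2$, since $G$ is connected. So $V$ is the only cluster of round 0.

Once $\varphi_j\ge nc_{\max}$, the graph $G_j$ has no edges, and Property 2 forces all clusters to be singletons. This bounds the number of rounds and the height.

*The total weights.* We claim that every piece $X$ processed in round $j$ satisfies
$$\mu(X)\,m^j_X(X)\le2N^2\varphi_j.\tag{2}$$
This holds for $j=0$. Let $P\in\mathcal P_A$ be a piece obtained from $X$. Then $h_A\le\lambda(P)\le2\mu(X)/\mu(P)$. Property 3 and induction give
$$\mu(P)\,m_P^{j+1}(P)\le N^2\varphi_{j+1}+3h_A\,\mu(P)\,m_X^j(X)\le N^2\varphi_{j+1}+12N^2\varphi_j=2N^2\varphi_{j+1}.$$
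By (2), every call of REFINE takes polynomial time.

*One cluster.* Let $H$ be a non-singleton cluster, and assign it to the last round $j$ in which it occurs. Its children are the clusters of round $j+1$ inside $H$. Call this family $\mathcal C$.

The edges at a node that are missing from $G_{j+1}$ have total capacity at most $\varphi_{j+1}$. Therefore $w_H\le m^{j+1}_{\mathcal C}$. Summing Property 1 over the pieces of $H$, and using $m^{j+1}_{\mathcal P_H}\le12m^j_{\mathcal P_H}$, we get
$$w_H(S)\le48\,m^j_{\mathcal P_H}(S)+6\operatorname{cap}^j(S,H\setminus S)\qquad\text{for all }S\subseteq H.$$
By Lemma 2 and Property 2, the spreading problem of $w_H$ can be routed in $G_j[H]$ with congestion $\mathcal O(K^2h_H)$. We compute such a routing on simple paths. Its load on any edge is at most the total demand $w_H(H)$. By Property 1 and (2), this is at most $4n\cdot2N^2\varphi_{j+1}\le96N^3\varphi_j$.

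*One edge.* Fix an edge $e$ and one of its endpoints $v$. In each round only the cluster that contains $v$ can load $e$. Rounds with $\varphi_j\ge nc(e)$ do not use $e$. Rounds with $\varphi_j\le c(e)/N^3$ contribute relative load at most $96N^3\varphi_j/c(e)$ each, and these terms sum to $\mathcal O(1)$.

There remain $\mathcal O(\log N)$ consecutive rounds. Let $X_j$ be the piece containing $v$ that is processed in round $j$. The cluster $H\ni v$ of that round has
$$h_H\le1+\log\mu(X_j)-\log\mu(X_{j+1}).$$
Over the remaining rounds these bounds telescope to $\mathcal O(\log N)$. ■

In the rest of this section we develop the algorithm REFINE.

**Proof of Lemma 3.** A set may have no sparse cut and still need large congestion, as an expander does. In that case a violating semimetric will show how to break a large part of it into very small pieces. Turning these pieces into clusters at once could create too much boundary for Property 1. Instead we keep their union as one cluster and record the pieces for the next round.

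**Definition 5** *A* block *is a triple $(A,\mathcal P,g)$. Here $A\subseteq X$ is nonempty, $\mathcal P$ is a partition of $A$, and the* label *$g$ is an integer with*
$$1\le g\le h:=\min_{P\in\mathcal P}\lfloor\lambda(P)\rfloor .$$
*For $v\in P\in\mathcal P$ let $b(v):=\operatorname{cap}(v,A\setminus P)$, so that $m_{\mathcal P}=m_A+b$. The* price *and the* cost *of the block are*
$$p:=3-\frac{\ln\lambda(A)+\ln g}{K}\in[1,3]\qquad\text{and}\qquad\sum_{v\in A}\Big(p\cdot m_A(v)+\frac gh\,b(v)\Big).$$

The algorithm maintains blocks whose sets form a partition $\mathcal A$ of $X$, and it decreases their total cost. It starts with the single block $(X,\{X\},1)$, which costs $3m_X(X)$.

To *restrict* a block to $A'\subseteq A$, we intersect its pieces with $A'$ and keep its label. Empty sets are discarded. A restriction increases neither $p$, nor $g/h$, nor $b$. So the cost of a node $v\in A'$ grows by at most $3\operatorname{cap}(v,A\setminus A')$.

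To *normalize* a block with $g<\lfloor\lambda(A)\rfloor$, we replace it by $(A,\{A\},\lfloor\lambda(A)\rfloor)$. This does not increase the cost. After normalization every block satisfies $\lambda(A)\le2g$.

The algorithm (Figure 2) checks three conditions.

- **(a)** $m_{\mathcal A}(S)\le4m_X(S)+6\operatorname{cap}(S,X\setminus S)$ for all $S\subseteq X$.
- **(b)** $\frac gh\,b(S)\le3m_A(S)+6\operatorname{cap}(S,A\setminus S)$ for every block and all $S\subseteq A$.
- **(c)** $\operatorname{spr}_A(m_A)\le7000K^2g$ for every block.

Conditions (a) and (b) are checked by minimum cut computations, and (c) by linear programming. A failed check returns a violating set or semimetric.

```
REFINE(G', φ, X)
    start with the single block (X, {X}, 1)
    while one of (a), (b), (c) fails do
        decrease the cost by Claim 6 or Claim 9
        normalize all blocks
    return the sets A and their partitions
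```
*Figure 2: The algorithm REFINE*

**Claim 6** *If (a) or (b) fails, the cost can be decreased by at least $\varphi$.*

**Proof.** Let $S$ be a violating set, which is necessarily nonempty. Restrict every block to the complement of $S$ and add the block $(S,\{S\},1)$.

Suppose that $S$ violates (a). Its nodes used to cost at least $m_{\mathcal A}(S)$, and they now cost at most $3m_X(S)+3\operatorname{cap}(S,X\setminus S)$. The cost of the other nodes grows by at most $3\operatorname{cap}(S,X\setminus S)$. The total decreases by more than $m_X(S)\ge\varphi$.

Suppose that $S\subseteq A$ violates (b). Its nodes used to cost at least $m_A(S)+\frac ghb(S)$, and they now cost at most $3m_A(S)+3\operatorname{cap}(S,A\setminus S)$. The cost of the other nodes grows by at most $3\operatorname{cap}(S,A\setminus S)$. The total decreases by more than $m_A(S)\ge\varphi$. ■

To *split* a block along a partition of $A$, we replace it by its restrictions to the parts.

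**Claim 7** *Let a normalized block be split along $A_1,\dots,A_r$. Suppose that $0\le k_i\le2g$ and $\mu(A_i)\le2^{-k_i}\mu(A)$ for all $i$. Then the cost changes by at most*
$$3\sum_i\operatorname{cap}(A_i,A\setminus A_i)-\frac1{4gK}\sum_ik_i\,m_A(A_i).$$

**Proof.** The first term pays for the new boundary. Since $\lambda(A)\le2g$, the price in $A_i$ drops by at least
$$\frac1K\ln\Big(1+\frac{k_i}{2g}\Big)\ge\frac{k_i}{4gK}.\qquad■$$

We also need a form of region growing [5, 9], applied to regions that resemble the cones of [4]. It is proved in the appendix.

**Claim 8** *Let $d$ be a semimetric on $A$, with $\operatorname{vol}(d)$ taken in the subgraph induced by $A$. Let $\delta>0$, $k\ge1$, and $Z\subseteq A$ with $1\le|Z|\le4^k$. In polynomial time we can partition $A$ into possibly empty cells $B_z$, $z\in Z$, such that*

- *$d(v,z)\le d(v,Z)+\delta$ for all $v\in B_z$, and*
- *the edges between different cells have total capacity at most $7k\operatorname{vol}(d)/\delta$.*

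The next claim is the main step of the proof.

**Claim 9** *If (c) fails for a normalized block $(A,\mathcal P,g)$, the cost can be decreased by at least $\varphi/(16gK)$ in polynomial time.*

**Proof.** Write $m=m_A$ and $W=m(A)\ge\varphi$. Let $\mathbf u$ be a node of $A$ drawn in proportion to $m$, and let $\mathbf v$ be an independent $\mu$-random node of $A$. By (1) we have a semimetric $d$ on $A$ with
$$W\cdot\mathbb E\,d(\mathbf u,\mathbf v)>7000K^2g\operatorname{vol}(d).$$
Define
$$\delta:=\frac{\mathbb E\,d(\mathbf u,\mathbf v)}{7K}>0,\qquad\beta:=\frac{\operatorname{vol}(d)}\delta<\frac W{1000\,gK}.\tag{3}$$

*Sparse cuts.* For $\emptyset\ne S\subsetneq A$ put $\sigma=\mu_A(S)$. The demand separated by $S$ is
$$\operatorname{dem}(S)=m(S)(1-\sigma)+m(A\setminus S)\,\sigma\ \ge\ 2\varphi\,\frac{\mu(S)\mu(A\setminus S)}{\mu(A)}\ \ge\ \varphi.$$
Call $S$ *sparse* if $\operatorname{cap}(S,A\setminus S)\le\operatorname{dem}(S)/(48gK)$. Since $\log(1/y)\ge1-y$ for $0<y\le1$, Claim 7 applies to $S$ and $A\setminus S$ with $k_1=1-\sigma$ and $k_2=\sigma$. For a sparse set, this split decreases the cost by at least $\operatorname{dem}(S)/(8gK)$, which proves the claim.

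Below we construct at most $K+1$ functions $F:A\to\mathbb R$, each of them 2-Lipschitz with respect to $d$. For each one we test all sets $\{F>\tau\}$, and we stop if one is sparse. If none is sparse, then
$$\mathbb E\,|F(\mathbf u)-F(\mathbf v)|=\frac1W\int\operatorname{dem}(\{F>\tau\})\,d\tau\le\frac{48gK\cdot2\operatorname{vol}(d)}W\le\frac\delta2,\tag{4}$$
where $\operatorname{dem}(\emptyset)=\operatorname{dem}(A)=0$. So we may assume (4) for all these functions.

*Thinning out the centers.* Start with $Z=A$ and perform one step for each $k=2^{K-1},2^{K-2},\dots,1$. At the beginning of a step we will have $1\le|Z|\le4^k$. This is true initially, because $2^K\ge\log N$.

Compute the cells of Claim 8. Call a cell $B_z$ *heavy* if $\mu(B_z)>2^{-k}\mu(A)$, and let $Z'$ be the set of centers of heavy cells. Then $|Z'|<2^k$. If $Z'\ne\emptyset$, define
$$F(v):=d(v,Z')-d(v,Z).$$
This function is 2-Lipschitz, and $F\le\delta$ on every heavy cell.

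*Case 1: $Z'=\emptyset$, or $m(\{F>2\delta\})\ge W/2$.* If $Z'=\emptyset$, let $S=A$. Otherwise let $S=\{F>\tau\}$, where $\tau\in[\delta,2\delta]$ minimizes $\operatorname{cap}(S,A\setminus S)$. The integral of this capacity over $\tau$ is at most $2\operatorname{vol}(d)$. In both situations $S$ meets no heavy cell, and
$$m(S)\ge W/2,\qquad\operatorname{cap}(S,A\setminus S)\le2\beta.$$
Let $\mathcal Q$ be the partition of $S$ induced by the cells. It satisfies
$$\mu(Q)\le2^{-k}\mu(A)\ \text{ for all }Q\in\mathcal Q,\qquad\sum_{Q\in\mathcal Q}\operatorname{cap}(Q,S\setminus Q)\le14k\beta.$$

If $k\le2g$, split the block along the members of $\mathcal Q$ and $A\setminus S$. Apply Claim 7 with $k_i=k$ for the former and $k_i=0$ for the latter. By (3), the cost changes by at most
$$3(14k+4)\beta-\frac{kW}{8gK}\le\Big(\frac{54}{1000}-\frac18\Big)\frac{kW}{gK}\le-\frac W{16gK}.$$

If $k>2g$, restrict the block to $A\setminus S$ and add the block $(S,\mathcal Q,2g)$. This is a valid block, since $\lfloor\lambda(Q)\rfloor>k>2g$ for all $Q\in\mathcal Q$. Doubling the label lowers the price in $S$ by at least $(\ln2)/K$. Hence the cost changes by at most
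$$6\cdot2\beta+\frac{2g}k\cdot14k\beta-\frac{W\ln2}{2K}\le\Big(\frac{40}{1000}-\frac{\ln 2}{2}\Big)\frac WK\le-\frac W{16gK}.$$
So Case 1 proves the claim.

*Case 2: $Z'\ne\emptyset$ and $m(\{F\le2\delta\})>W/2$.* Since $\mathbf u$ and $\mathbf v$ are independent, (4) gives
$$\tfrac12\,\mathbb E\max\{F(\mathbf v)-2\delta,0\}\le\delta/2.$$
Therefore $\mathbb E\,d(\mathbf v,Z')\le\mathbb E\,d(\mathbf v,Z)+3\delta$. We continue with $Z:=Z'$, which is allowed because $|Z'|<4^{k/2}$.

Suppose that all $K$ steps end in Case 2. After the step with $k=1$ a single center $z$ remains, and $\mathbb E\,d(\mathbf v,z)\le3K\delta$. Applying (4) to $F=d(\cdot,z)$ gives $\mathbb E\,d(\mathbf u,z)\le3K\delta+\delta/2$. By the triangle inequality $\mathbb E\,d(\mathbf u,\mathbf v)<7K\delta$, which contradicts (3). Thus we meet a sparse set or Case 1. ■

We can now finish the proof of Lemma 3. The cost is nonnegative and starts at $3m_X(X)$. Since $g\le1+\log N$, each iteration lowers it by at least $\varphi/(16K(1+\log N))$. This gives the running time.

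On termination, Property 1 is condition (a). By (b) and Lemma 2,
$$\operatorname{spr}_A(b)\le\frac hg\big(6+3\operatorname{spr}_A(m_A)\big).$$
Together with (c) and $g\le h$, this yields $\operatorname{spr}_A(m_A+b)=\mathcal O(K^2h)$, which is Property 2. Finally, $m_A(A)+b(A)$ is at most $h$ times the cost of the block, and that cost is at most $3m_X(X)$. This is Property 3. ■

**Theorem 10** *Let $G$ be a connected undirected network with positive integer node weights $\mu$ of sum $N$. There is a hierarchical decomposition of height $\mathcal O(\log(Nc_{\max}))$ that carries a confined $\mu$-scheme with competitive ratio*
$$\mathcal O\big(\log N\,(\log\log N)^2\big).$$
*Both can be constructed deterministically in time polynomial in the input length and $N$. In particular, uniformly random intermediate nodes achieve ratio $\mathcal O(\log n(\log\log n)^2)$ in polynomial time.*

**Proof.** Apply Theorem 1 to the routings of Lemma 4. ■

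The proof of Theorem 1 uses only that at most $\operatorname{out}(C)$ demand crosses each cluster $C$. Hence $T_{\mathcal H}$, with these capacities, is a tree flow sparsifier of the same quality. The proof also uses only the distribution of each single intermediate node. In the uniform case one may therefore give each request a random order of $V$, and let it visit the first node of each cluster on its tree path.

**Remark 11** *The flow problem that [3] attaches to a cluster $H$ has demands $w_H(u)w_H(v)/w_H(H)$. Its throughput fraction is the reciprocal of its optimal congestion inside $H$. For $\mu\equiv1$, every non-singleton cluster of our decomposition has throughput fraction $\Omega(1/(\log n(\log\log n)^2))$. On the hypercube, every hierarchical decomposition has a cluster with throughput fraction at most $1/\log n$.*

**Proof.** Route each demand through a $\mu$-random node of $H$. This has congestion at most $2\operatorname{spr}_H(w_H)=\mathcal O(K^2h_H)=\mathcal O(K^2\log n)$.

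On the hypercube, take a minimal non-singleton cluster $H$. Then $w_H\equiv\log n$. Choose a coordinate that is not constant on $H$, and let $S$ be the smaller of its two sides in $H$. At most $|S|$ edges join $S$ to $H\setminus S$, while the separated demand is at least $|S|\log n$. ■

For comparison, [3] obtains throughput fraction $\Omega(1/\log^3n)$ constructively and $\Omega(1/\log^2n)$ existentially. Its height is $\mathcal O(\log n)$ for all capacities, and ours is $\mathcal O(\log n)$ for polynomially bounded capacities.

## 5 Lower bounds

The following bounds hold for all $\mu$-schemes, confined or not. All three networks are trees, on which unrestricted oblivious routing has ratio 1. So the losses come from visiting the prescribed intermediate nodes.

**Theorem 12**

1. *On the path with $n$ nodes, unit capacities and $\mu\equiv1$, every $\mu$-scheme has ratio at least $(\ln n-1)/5$.*
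2. *On the star with $r\ge2$ leaves and unit capacities, there are weights with $N=2^{r+1}-1$ for which every $\mu$-scheme has ratio at least $\lfloor r/2\rfloor/2$.*
3. *For all $n\ge3$ and every integer $\rho\geq 2$, there is a capacitated star with $n$ nodes on which every $\mu$-scheme with $\mu\equiv1$ and ratio less than $\rho$ needs height at least $n-1$.*

Part 2 shows that $N$ cannot be replaced by $n$ in the ratio of Theorem 10. Part 3 shows that the height cannot be $\mathcal O(\log n)$ for all capacities.

**Proof.** *Part 1.* Place a unit demand between the endpoints of every edge $e$. The optimal congestion is 1. Let $H_e$ be the smallest cluster that contains $e$. The request of $e$ visits a uniform node of $H_e$. The distances from a fixed node of the path to $k\ge2$ distinct nodes sum to at least $\lfloor k^2/4\rfloor\ge k^2/5$. So this request travels at least $|H_e|/5$ in expectation.

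For $1\le k\le n$, the maximal clusters of size at most $k$ partition $V$ into at least $n/k$ sets. At least $n/k-1$ edges join different sets, and each of them has $|H_e|>k$. Summing over $k$ gives $\sum_e|H_e|\ge n(\ln n-1)$. The bound follows by averaging the load over the edges.

*Part 2.* Give the center weight 1 and the $i$-th leaf weight $2^i$. Let $H$ be a minimal cluster that contains more than $r/2$ leaves. Group the leaves by the child of $H$ that contains them, with one further group for those outside $H$. Every group has at most $r/2$ members.

List the leaves group by group. For $i\le\lfloor r/2\rfloor$, place a unit demand between the leaves in positions $i$ and $i+\lceil r/2\rceil$. The optimal congestion is 1. Each pair lies in two different groups, so its tree path contains $H$. The heaviest leaf of $H$ has more than half of $\mu(H)$. Hence its edge receives load at least $\lfloor r/2\rfloor/2$.

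*Part 3.* Give the edge to the leaf $v_i$ capacity $c_i=(n\rho)^{i-1}$, for $1\le i\le n-1$. Let $H_i$ be the smallest cluster that contains the center and $v_i$. A demand of $c_i$ between these two nodes has optimal congestion 1. If $v_j\in H_i$ for some $j<i$, the scheme sends at least $c_i/n\ge\rho c_j$ to $v_j$.

So if the ratio is less than $\rho$, the clusters $H_1,\dots,H_{n-1}$ are distinct. They all contain the center, and therefore they form a chain above its singleton. ■

## References

[1] A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[2] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

[3] M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proc. SPAA*, 2003.

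[4] M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng. Lower-stretch spanning trees. *SIAM Journal on Computing*, 38(2), 2008.

[5] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

[6] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *Proc. SODA*, 2021.

[7] M. Hajiaghayi. One tree for all cuts: Tight bounds and polynomial-time constructions. arXiv:2612.47002.

[8] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. SPAA*, 2003.

[9] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[10] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *Proc. FOCS*, 1997.

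[11] K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Transactions on Circuit Theory*, 18(4), 1971.

[12] H. Räcke. Minimizing congestion in general networks. In *Proc. FOCS*, 2002.

[13] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proc. STOC*, 2008.

[14] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *Proc. ESA*, 2014.

[15] M. Schapira and G. Shahaf. Oblivious routing via random walks. arXiv:1712.02076, 2017.

[16] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

[17] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. STOC*, 1981.

## A Appendix

### A.1 Proof of Claim 8

Process the centers one after another, and let $R$ be the set of nodes that are still unassigned. For the current center $z$ put $f(v)=d(v,z)-d(v,Z)$. This function is nonnegative and 2-Lipschitz. For $\tau\in[0,\delta]$ define
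$$B(\tau):=\{v\in R:f(v)\le\tau\},\qquad\gamma(\tau):=\operatorname{cap}(B(\tau),R\setminus B(\tau)).$$
Let $\nu(\tau)$ be the contribution to $\operatorname{vol}(d)$ of the edges inside $R$ that have an endpoint in $B(\tau)$. With $\alpha=7k/(3\delta)$, we show that some $\tau\in[0,\delta]$ satisfies
$$\gamma(\tau)\le\alpha\Big(\frac{\operatorname{vol}(d)}{|Z|}+2\nu(\tau)\Big).\tag{5}$$

If $\operatorname{vol}(d)=0$, then $\gamma\equiv0$ and (5) holds. Otherwise let
$$U(\tau):=\frac{\operatorname{vol}(d)}{|Z|}+\int_0^\tau\gamma(y)\,dy .$$
Since $f$ is 2-Lipschitz, the integral is at most $2\nu(\tau)$. If (5) failed everywhere, we would have $U'>\alpha U$ at all but finitely many points. Then
$$\frac{U(\delta)}{U(0)}\ge e^{7k/3}>9^k\ge2|Z|+1,$$
which contradicts $U(\delta)\le U(0)+2\operatorname{vol}(d)$.

There are at most $|A|+1$ different sets $B(\tau)$, so we can find one that satisfies (5). We take it as the cell $B_z$ and remove it from $R$. Its nodes satisfy $d(v,z)\le d(v,Z)+\delta$. Every node is assigned, at the latest when one of its nearest centers is processed.

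An edge between two cells is counted in $\gamma$ when the earlier cell is removed. Each edge contributes to $\nu$ for at most one chosen cell. Summing (5) over the centers therefore bounds the capacity between cells by $3\alpha\operatorname{vol}(d)=7k\operatorname{vol}(d)/\delta$. ■
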